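\documentclass[12pt]{article}
\usepackage[margin=.88in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\E}{\mathbb E}
\newcommand{\pE}{\widetilde{\mathbb E}}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cK}{\mathcal K}
\newcommand{\cM}{\mathcal M}
\newcommand{\cN}{\mathcal N}
\newcommand{\cS}{\mathcal S}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Frobenius-Norm Limits for Sub-Gaussian Cumulant Tensors:\\
A Staircase Minimax Rate, up to Logarithmic Factors}
\author{Claude}
\date{Autonomous unpublished manuscript}

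\begin{document}
\maketitle

\begin{abstract}
We consider estimating the cumulant tensor of fixed order $d\ge3$ of a
$p$-dimensional sub-Gaussian vector from $n$ i.i.d.\ observations, under squared
Frobenius loss. We determine the minimax risk for every $n$, up to powers of
$\log p$. It alternates between $\lfloor d/2\rfloor$ plateaus and as many
stretches of $1/n$ decay. For $d=4$, it is successively $p^2$, $p^3/n$, $p$ and
$p^4/n$, with transitions at $n=p,p^2,p^3$. The lower bound comes from an
explicit construction and has no logarithmic loss. The upper bound rests on a
Wick-type expansion that holds for every sub-Gaussian vector. If
$n\ge p^{\lfloor d/2\rfloor}$ or $d\le5$, the upper bound is attained in
polynomial time. This covers the regime $p^{d/2}\ll n\ll p^{d-1}$, where Tang,
Han and Zhang conjecture that no efficient estimator improves on the sample
cumulant tensor in spectral norm. An example with $d=3$ shows that the rate
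fails under sub-exponential tails.
\end{abstract}

\section{Introduction}

Moment and cumulant tensors are the input to the method of moments, to
independent component analysis and to many tests of normality. A tensor of order
$d$ in dimension $p$ has about $p^d$ free entries, so the sample size is rarely
large compared with the number of parameters. It is therefore natural to ask how
much can be gained over the sample tensor when nothing is assumed about the data
except light tails.

Let $X_1,\ldots,X_n$ be independent copies of a sub-Gaussian vector $X\in\R^p$,
and write
\[
\cM_d=\E X^{\otimes d},\qquad
\cK_d=\nabla^d\log\E e^{\langle t,X\rangle}\big|_{t=0}.
\]
Tang, Han and Zhang \cite{THZ} answer the question for the tensor spectral norm.
They show that the minimax error is $\sqrt{p/n}\wedge1$ and that the sample
cumulant tensor misses it when $p\ll n\ll p^{d-1}$. They also conjecture that
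the sample tensor cannot be improved in polynomial time when
$p^{d/2}\ll n\ll p^{d-1}$, partly because the model has no low-rank or similar
structure to exploit.

Here the loss is the squared Frobenius norm. It is the objective in least-squares
moment matching and the quantity behind the efficient test of \cite{THZ}. Since
it is a sum over entries, one might expect a simple answer. For $d=2$ the minimax
risk is $\min\{p,p^2/n\}$, which is attained by either zero or the sample
covariance. Higher orders behave differently in two ways.
\begin{enumerate}
\item Sub-Gaussianity alone forces structure on the tensor. For example, every
fourth moment tensor is within Frobenius distance about $\sqrt p$ of a mixture
of tensor products of two matrices.
\item For $d\ge4$, the layers of this structure become learnable at different
sample sizes. Between these sample sizes, multiplying $n$ by $p$ gains at most a
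logarithmic factor.
\end{enumerate}
This leads to our main question: \emph{how far can the sample cumulant tensor be
improved in Frobenius norm, and at what computational cost?}

\paragraph{Overview of contributions.}
Throughout, $d\ge3$ is fixed and $p$ is large. Define
\begin{equation}\label{eq_rate}
\rho_d(n,p)=\max_{\substack{2\le k\le d\\ d-k\text{ even}}}
p^{(d-k)/2}\min\Big\{p,\frac{p^k}{n}\Big\}.
\end{equation}

\smallskip\noindent\textbf{(i) A lower bound.}
Every estimator of $\cK_d$ or $\cM_d$ has risk at least $c_d\,\rho_d(n,p)$ over
the sub-Gaussian class (Theorem~\ref{thm_lower}).

\smallskip\noindent\textbf{(ii) A Wick expansion for all sub-Gaussian vectors.}
Up to logarithmic factors and a small remainder, $X^{\otimes d}$ is a sum of
conditional expectations of tensor products. Their factors are independent
Gaussian vectors and matrices of Frobenius norm at most $\sqrt p$
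(Theorem~\ref{thm_wick}). No independence or functional inequality is assumed
for $X$.

\smallskip\noindent\textbf{(iii) A matching estimator.}
Projecting onto a convex set defined by this expansion gives risk
$\rho_d(n,p)(\log p)^{C_d}$ for every $n$ (Corollary~\ref{cor_rate}). No
logarithm is needed when $d=3$ or $n\ge p^{d-1}$.

\smallskip\noindent\textbf{(iv) Polynomial time.}
A semidefinite relaxation has the same guarantee, up to logarithms, when
$n\ge p^{\lfloor d/2\rfloor}$, and for all $n$ when $d\le5$
(Theorem~\ref{thm_poly}).

\bigskip
Ignoring logarithms, the phase diagram is as follows. Each $k$ in
\eqref{eq_rate} contributes two phases.
\begin{enumerate}
\item When $p^{k-2}\le n\le p^{k-1}$, the risk stays at $p^{(d-k)/2+1}$.
\item When $p^{k-1}\le n\le p^k$, the risk decreases as $p^{(d+k)/2}/n$.
\end{enumerate}
The first plateau extends down to $n=1$, and the last descent continues
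indefinitely. Table~\ref{tab} lists the first four orders.

\begin{table}[h]
\centering
\begin{tabular}{c|cccccc}
$n$ & $[1,p]$ & $[p,p^2]$ & $[p^2,p^3]$ & $[p^3,p^4]$ & $[p^4,p^5]$ & $[p^5,\infty)$\\ \hline
$d=3$ & $p$ & $p$ & $p^3/n$ & $p^3/n$ & $p^3/n$ & $p^3/n$\\
$d=4$ & $p^2$ & $p^3/n$ & $p$ & $p^4/n$ & $p^4/n$ & $p^4/n$\\
$d=5$ & $p^2$ & $p^2$ & $p^4/n$ & $p$ & $p^5/n$ & $p^5/n$\\
$d=6$ & $p^3$ & $p^4/n$ & $p^2$ & $p^5/n$ & $p$ & $p^6/n$
\end{tabular}
\caption{Minimax squared Frobenius risk for sub-Gaussian data, up to logarithms.}
\label{tab}
\end{table}

Section~\ref{sec_prelim} fixes notation and reduces cumulants to moments.
Sections~\ref{sec_stat} and~\ref{sec_comp} state the statistical and
computational results, and Sections~\ref{sec_open} and~\ref{sec_disc} discuss
what remains open. Proofs are in Appendix~\ref{app_proofs}, with auxiliary
lemmas in Appendix~\ref{app_lemmas}.

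\subsection{Related Work}

\paragraph{Estimation of moment and cumulant tensors}
Sharp concentration bounds for the sample moment tensor are given in \cite{ACS}
for the spectral norm and by Chen and Sanz-Alonso \cite{CS} for the Frobenius
norm. For isotropic Gaussian data the squared Frobenius error is of order
$p^d/n$. Better estimators in spectral norm appear in \cite{THZ,ORT}, and
\cite{TZHW} treats bandable cumulant tensors. We are not aware of an earlier
determination of the Frobenius minimax rate over the sub-Gaussian class for
$d\ge3$. Remark~\ref{rem_envelope} explains what can be deduced from \cite{THZ}.
Our lower bound borrows from that paper a random-sign device that turns mixed
moments into cumulants.

\paragraph{Comparison with Gaussian vectors}
Talagrand's theorem \cite{Tal} bounds suprema of linear functions of a
sub-Gaussian vector by their Gaussian counterparts. Van Handel \cite{vH}
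strengthens this to domination in the convex order, and Theorem~\ref{thm_wick}
is an analogue for tensor powers, with a logarithmic loss. Diakonikolas,
Hopkins, Pensia and Tiegel \cite{DHPT} show that sub-Gaussian moment bounds have
sum-of-squares proofs, and \cite{CS} proves a polynomial moment bound under
convex domination. The finer polynomial inequalities of \cite{Lat,AW} require
Gaussianity, independent coordinates or Sobolev-type inequalities.

\paragraph{Decomposition of measures}
We condition $X$ on a noisy observation of itself, as in the decompositions of
Eldan \cite{Eld} and El Alaoui and Montanari \cite{EM}. We combine this with the
entropy form of sub-Gaussianity \cite{BG}. The guiding idea is familiar from the
Katz--Trevisan bound for locally decodable codes \cite{KT}: a weak observation
can determine a low-degree function of $X$ while revealing little about $X$.

\paragraph{Semidefinite relaxations}
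Our efficient estimator follows Barak and Moitra \cite{BM} in bounding the
Rademacher complexity of a sum-of-squares relaxation. One case of the analysis
adapts the Cauchy--Schwarz and decoupling argument of Ge and Ma \cite{GM}.

\section{Preliminaries and Notation}\label{sec_prelim}

\paragraph{Notation}
We assume $p\ge p_0(d)$. The letters $c,C$ denote positive constants depending
only on $d$, and $L$ denotes a factor $(\log p)^C$. All three may change between
occurrences. We write $[r]=\{1,\ldots,r\}$. The norm $\|\cdot\|$ is Euclidean for
vectors and spectral for matrices and tensors, and $\|\cdot\|_F$ is the Frobenius
norm. If the factors of a tensor product are labelled by modes, each factor is
placed on its own modes. For vectors $x_j$ and a set $J$, we write
$x_J=\bigotimes_{j\in J}x_j$.

For $q\in\{1,2\}$, let $\|Y\|_{\Phi_q}=\inf\{t>0:\E e^{|Y/t|^q}\le2\}$. As in
\cite{THZ}, the model is
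\[
\cF_p=\big\{X\in\R^p:\ \|\langle v,X\rangle\|_{\Phi_2}\le2
\text{ for all unit vectors }v\big\}.
\]
A standard net argument gives $\PP(\|X\|>C\sqrt p)\le e^{-p}$ and
$\E\|X\|^{4d}\le Cp^{2d}$ on $\cF_p$. The minimax risk is
\[
\mathfrak R_d^{K}(n,p)=\inf_{\widehat\cK}\sup_{X\in\cF_p}
\E\|\widehat\cK-\cK_d\|_F^2,
\]
and $\mathfrak R_d^M(n,p)$ is defined in the same way for $\cM_d$.

\paragraph{From cumulants to moments}
For a partition $\pi$ of $[d]$, let $\pi(j)$ be the index of the block that
contains $j$. For $\sigma\in\{\pm1\}^d$, put
$V_{\pi,\sigma}=d^{-1}\sum_j\sigma_jX_{\pi(j)}$, which belongs to $\cF_p$. The
moment--cumulant formula and polarization give
\begin{equation}\label{eq_polar}
\cK_d=\frac{d^d}{2^dd!}\sum_{\pi,\sigma}(-1)^{|\pi|-1}(|\pi|-1)!\,
\sigma_1\cdots\sigma_d\ \E V_{\pi,\sigma}^{\otimes d}.
\end{equation}
The sample provides $\lfloor n/d\rfloor$ independent copies of each
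$V_{\pi,\sigma}$. It therefore suffices to construct estimators for moment
tensors.

\section{Statistical Limits}\label{sec_stat}

\subsection{Lower Bounds}

\begin{theorem}[Estimation lower bound]\label{thm_lower}
For all $n\ge1$, both $\mathfrak R_d^K(n,p)$ and $\mathfrak R_d^M(n,p)$ are at
least $c\,\rho_d(n,p)$.
\end{theorem}

For the $k$th term of \eqref{eq_rate}, we construct distributions whose cumulant
tensor contains a block $T\otimes I^{\otimes(d-k)/2}$. Here $T$ is an unknown
tensor of order $k$ with $\|T\|_F^2$ up to order $p$. It takes about $p^{k-1}$
observations to start learning $T$, and each identity factor multiplies the loss
by order $p$.

\begin{remark}[Two benchmarks]\label{rem_envelope}
Under $N(0,I_p)$, an entry of the sample cumulant tensor with distinct indices
has a law that is free of $p$ and asymptotically $N(0,1/n)$. The risk of the
sample tensor is thus at least $cp^d/n$ for $n\ge C$. This is of larger order
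than $\rho_d(n,p)$ whenever $n\ll p^{d-1}$.

Next, moment tensors of $X,X'\in\cF_p$ satisfy
\[
\|\cM-\cM'\|_F^2=\E\langle\cM-\cM',X^{\otimes d}-X'^{\otimes d}\rangle
\le Cp^{d/2}\|\cM-\cM'\|.
\]
Hence the moment estimator of \cite{THZ}, moved to a nearest point of the
parameter set in spectral norm, has risk $O(p^{d/2}\sqrt{p/n})$. By
Theorem~\ref{thm_lower}, this is sharp at the corners $n=p^{k-1}$. At the corners
$n=p^{k-2}$, it exceeds $\rho_d(n,p)$ by a factor $\sqrt p$.
\end{remark}

The next example shows that the upper bounds below depend on sub-Gaussianity.

\begin{proposition}[Sub-exponential data]\label{prop_exp}
Let $d=3$. Over the class of $X\in\R^p$ with
$\|\langle v,X\rangle\|_{\Phi_1}\le1$ for all unit $v$, the minimax squared
Frobenius risk for $\cK_3$ is at least $c\min\{p^{3/2},p^{5/2}/n\}$.
\end{proposition}

\subsection{Sub-Gaussianity Forces Structure}

For a Gaussian vector, Wick's formula writes $X^{\otimes d}$ as a sum over
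partial pairings of the modes. Each pair carries the covariance matrix, and the
remaining modes carry a Hermite tensor. The following definitions relax this
picture.

A random $p\times p$ matrix $A$ is \emph{regular} if $\|A\|_F\le\sqrt p$ almost
surely and
\[
\E e^{\|Av\|^2}\le e,\qquad \E e^{\|A^\top v\|^2}\le e
\qquad\text{for all unit vectors }v.
\]
A \emph{pattern} on $[r]$ is a set $\alpha$ of disjoint pairs in $[r]$. We write
$|\alpha|$ for the number of pairs and $\alpha^\circ$ for the set of unpaired
modes. An \emph{elementary tensor} with pattern $\alpha$ is a random tensor
\[
\cE=\eta\ \bigotimes_{e\in\alpha}A_e\ \otimes\ \bigotimes_{j\in\alpha^\circ}Z_j,
\]
where the $Z_j$ are independent $N(0,I_p)$ vectors, the $A_e$ are regular, and
$|\eta|\le1$. The variables $\eta$ and $A_e$ may depend on one another and on the
$Z_j$ in any way. A mixture of elementary tensors with a common pattern is
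elementary. Moreover,
\begin{equation}\label{eq_two}
\E\|\cE\|_F^2\le p^{r-|\alpha|},\qquad \|\E\cE\|_F^2\le p^{|\alpha|}.
\end{equation}
The first bound is immediate. For the second, apply Cauchy--Schwarz on the paired
modes and then average over the $Z_j$. This gives
$\E\langle S,\cE\rangle^2\le p^{|\alpha|}\|S\|_F^2$ for every fixed tensor $S$.

\begin{theorem}[Wick expansion]\label{thm_wick}
There is $\lambda=(\log p)^{C_d}$ with the following property. Every $X\in\cF_p$
can be coupled with elementary tensors $\cE_\alpha$, one for each pattern on
$[d]$, so that
\[
X^{\otimes d}=\lambda\sum_\alpha\E[\cE_\alpha\mid X]+\mathcal R(X),
\qquad \E\|\mathcal R(X)\|_F^2\le\lambda^2.
\]
\end{theorem}

\begin{corollary}[Size of moment tensors]\label{cor_size}
For $X\in\cF_p$, we have $\|\cM_d\|_F^2\le Lp^{\lfloor d/2\rfloor}$ and
$\|\cM_3\|_F^2\le Cp$.
\end{corollary}

For comparison, the direct estimate
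$\|\cM_d\|_F^2=\E\langle X_1,X_2\rangle^d\le Cp^{d/2}$ loses a factor of about
$\sqrt p$ when $d$ is odd.

\subsection{A Nearly Optimal Estimator}

By \eqref{eq_two}, patterns with few pairs contribute little to the mean, and
patterns with many pairs contribute little to the variance. This suggests fitting
only the latter. For an integer $1\le s\le d/2-1$, let
\[
\cN_s=\text{closure of }\Big\{\lambda\sum_{|\beta|>s}\E\cE_\beta:\
\cE_\beta\text{ is elementary with pattern }\beta\text{ on }[d]\Big\}.
\]
This set is compact, convex and symmetric about zero, and it does not depend on
the law of $X$. Let $\widehat\cM^{(s)}$ be the Frobenius projection of
$n^{-1}\sum_iX_i^{\otimes d}$ onto $\cN_s$.

\begin{theorem}[Projection estimator]\label{thm_upper}
For $1\le s\le d/2-1$, $n\le p^d$ and $X\in\cF_p$,
\begin{equation}\label{eq_upper}
\E\|\widehat\cM^{(s)}-\cM_d\|_F^2\le L\Big(p^s+\frac{p^{d-s}}n\Big).
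\end{equation}
\end{theorem}

\begin{corollary}[Minimax rate]\label{cor_rate}
For all $n\ge1$,
\[
c\,\rho_d(n,p)\ \le\ \mathfrak R_d^K(n,p),\ \mathfrak R_d^M(n,p)\ \le\
(\log p)^{C}\rho_d(n,p).
\]
If $d=3$ or $n\ge p^{d-1}$, the factor $(\log p)^C$ can be replaced by $C$.
\end{corollary}

\section{Computationally Efficient Estimation}\label{sec_comp}

The definition of $\cN_s$ does not give an efficient projection. We therefore
sample the Gaussian factors and relax the products of matrices.

For a pattern $\beta$, introduce matrix variables $B=(B_f)_{f\in\beta}$. A
\emph{pseudo-expectation} is a linear functional $\pE$ on polynomials in $B$ of
degree at most $2d$ such that
\[
\pE1=1,\qquad \pE g^2\ge0,\qquad \pE\big[(\|B_f\|_F^2-p)g\big]=0
\]
whenever the degrees permit. Let $\mathcal P_\beta$ be the set of all tensors
$\pE\bigotimes_{f\in\beta}B_f$. For each $\beta$, draw independent $N(0,I_p)$
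vectors $z_j^{(\ell)}$, for $j\in\beta^\circ$ and $\ell\le p^d$, and set
\[
\widetilde\cN_s=\Big\{\frac{\lambda}{p^d}\sum_{|\beta|>s}\sum_{\ell\le p^d}
P_{\beta,\ell}\otimes z^{(\ell)}_{\beta^\circ}:\
P_{\beta,\ell}\in\mathcal P_\beta\Big\}.
\]
This is a linear image of a bounded spectrahedron of size $p^{O(d)}$. The
projection $\widetilde\cM^{(s)}$ of the sample moment tensor onto it can be
computed to inverse-polynomial accuracy in polynomial time.

\begin{theorem}[Polynomial-time estimator]\label{thm_poly}
In the setting of Theorem~\ref{thm_upper}, suppose also that
$d-2s\ge\lfloor d/2\rfloor$. Then $\widetilde\cM^{(s)}$ satisfies
\eqref{eq_upper}. Consequently, if $n\ge p^{\lfloor d/2\rfloor}$ or $d\le5$, there
are randomized polynomial-time estimators of $\cK_d$ and $\cM_d$ with risk at
most $(\log p)^C\rho_d(n,p)$ over $\cF_p$.
\end{theorem}

For example, at $n=p^{d-2}$ with $d\ge4$, the sample cumulant tensor has risk at
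least of order $p^2$. An efficient estimator achieves $p\,(\log p)^C$, and no
estimator achieves $o(p)$. These statements use no complexity assumption. They
do not decide the conjectures of \cite{THZ}, which concern a different loss.

\section{Open Problems}\label{sec_open}

Two gaps remain. First, for $d\ge4$ and $n<p^{d-1}$, we do not know in general
whether the logarithms in Corollary~\ref{cor_rate} are needed. They come mainly
from summing over $O(\log p)$ scales in the proof of Theorem~\ref{thm_wick}.
Second, for $d\ge6$, Theorem~\ref{thm_poly} does not settle the range
$n<p^{\lfloor d/2\rfloor}$. Our relaxation keeps only the Frobenius constraint on
the matrices, which allows it to overfit single observations in that range.

\section{Discussion}\label{sec_disc}

The sample cumulant tensor becomes rate-optimal at $n\asymp p^{d-1}$ in both the
spectral and the Frobenius norm. Below that point, the spectral minimax rate has
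the same form as for covariance matrices, while the Frobenius rate has a separate
step for each layer of the Wick expansion. Proposition~\ref{prop_exp} shows that
this rate cannot be derived from a bound on finitely many directional moments.

\appendix

\section{Proofs}\label{app_proofs}

\subsection{Proof of Theorem \ref{thm_lower} and Proposition \ref{prop_exp}}

We build a packing of sign tensors, realize each one as a block of a cumulant
tensor, and apply Fano's inequality.

\begin{proof}[Proof of Theorem~\ref{thm_lower}]
\textbf{Step 1: A packing.}
Fix $k$ as in \eqref{eq_rate} and put $q=\lfloor p/d\rfloor$. For
$\omega\in\{\pm1\}^{[q]^k}$ and $y=(y_2,\ldots,y_{k-1})\in(\{\pm1\}^q)^{k-2}$,
let $\omega(y)$ be the $q\times q$ matrix obtained by contracting the middle
modes with $y$. If $\omega$ is uniform and $u,v$ are unit vectors, Hoeffding's
inequality gives
\[
\PP\big(|u^\top\omega(y)v|>tq^{(k-2)/2}\big)\le2e^{-t^2/2}.
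\]
A union bound over $y$ and two $1/4$-nets shows that
$\max_y\|\omega(y)\|\le Cq^{(k-1)/2}$ for at least half of all $\omega$. A Hamming
ball of radius $q^k/4$ has relative size at most $e^{-q^k/8}$. We can therefore
select a set $\Omega$ of at least $\frac12e^{q^k/8}$ such tensors with pairwise
distances at least $q^k/4$. Define
\[
T_\omega=\theta q^{-(k-1)/2}\omega,\qquad
\theta^2=\tfrac1{64}\min\{1,q^{k-1}/n\}.
\]
For distinct $\omega,\omega'\in\Omega$,
\begin{equation}\label{eq_pack}
\max_y\|T_\omega(y)\|\le C,\qquad
\theta^2q\le\|T_\omega-T_{\omega'}\|_F^2\le4\theta^2q.
\end{equation}

\medskip\noindent\textbf{Step 2: The distributions.}
Let $Y_1,\ldots,Y_{k-1}$ and $Y_{k+1},Y_{k+3},\ldots,Y_{d-1}$ be independent and
uniform on $\{\pm1\}^q$, and let $G\sim N(0,I_q)$ be independent of them. Set
\[
Y_k=T_\omega(Y_1,\ldots,Y_{k-1},\cdot)+G,\qquad
Y_{k+2j}=Y_{k+2j-1}\quad(1\le j\le(d-k)/2).
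\]
Given $Y_2,\ldots,Y_{k-1}$, the vector $Y_k-G$ is the image of $Y_1$ under a
matrix of norm at most $C$. Thus each $Y_j$ has sub-Gaussian norm at most $C$.

Following \cite[proof of Proposition~1]{THZ}, let $\sigma\in\{\pm1\}^d$ be
independent of the above and uniform subject to $\prod_j\sigma_j=1$. For a small
constant $c_0>0$,
\[
X=c_0(\sigma_1Y_1,\ldots,\sigma_dY_d,0)\in\cF_p.
\]
Consider the tensor entries whose $j$th index lies in the $j$th block for every
$j$. Any nonempty proper subproduct of the $\sigma_j$ has mean zero. Hence
$\cK_d$ and $\cM_d$ agree on these entries, where both equal
\[
c_0^d\,\E Y_{[d]}=c_0^d\,T_\omega\otimes I_q^{\otimes(d-k)/2}.
\]

\medskip\noindent\textbf{Step 3: Fano's inequality.}
By data processing, the Kullback--Leibler divergence between the laws of $X$
under $\omega$ and $\omega'$ is at most
\[
\tfrac12\E\|(T_\omega-T_{\omega'})(Y_1,\ldots,Y_{k-1},\cdot)\|^2
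=\tfrac12\|T_\omega-T_{\omega'}\|_F^2.
\]
For $n$ observations it is at most $2n\theta^2q\le q^k/32$. Since
$\log|\Omega|\ge q^k/8-\log2$, every procedure misidentifies a uniform
$\omega\in\Omega$ with probability at least $1/2$. By \eqref{eq_pack}, the
targets have squared distances at least $c\,q^{(d-k)/2}\theta^2q$. This gives the
$k$th term of \eqref{eq_rate}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop_exp}]
Put $m=\lfloor\sqrt{p/3}\rfloor$ and take the matrices $T_\omega$ from Step~1 with
$k=2$ and $q=m^2$. For independent standard Gaussian vectors
$G_1,G_2,G_3\in\R^m$ and $G\in\R^q$, let
\[
X=c_0\big(G_1\otimes G_2,\ G_2\otimes G_3,\ T_\omega(G_3\otimes G_1)+G,\ 0\big).
\]
This vector is centered. It lies in the stated class for small $c_0$, because
$\|G_1^\top SG_2\|_{\Phi_1}\le C\|S\|_F$. The divergence bound of Step~3 is
unchanged. The mixed third moment of $G_1\otimes G_2$, $G_2\otimes G_3$ and
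$G_3\otimes G_1$, flattened along its last mode, has Gram matrix $mI_q$. The
squared distance between two targets is therefore at least
$c_0^6\,m\|T_\omega-T_{\omega'}\|_F^2\ge c\,m\theta^2q$, and Fano's inequality
applies as before.
\end{proof}

\subsection{Proof of Theorem \ref{thm_wick} and Corollary \ref{cor_size}}

We observe the vectors through Gaussian noise and replace them by their
conditional means. This divides their mean square norm by four. The error is made
of Gaussian factors and tensors that are controlled by induction on the order.
After $O(\log p)$ repetitions, what remains is negligible.

\begin{proof}[Proof of Theorem~\ref{thm_wick}]
\textbf{Step 1: The cost of an expansion.}
For a random tensor $W$ of order $0\le r\le d$, put
$\|W\|_*=p^{-r/2}(\E\|W\|_F^2)^{1/2}$. Elementary tensors have $\|\cE\|_*\le1$.
Let $\Lambda(W)$ be the infimum of all $\kappa>0$ for which $W$ can be coupled
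with elementary tensors $\cE_\alpha$, one for each pattern on $[r]$, so that
\begin{equation}\label{eq_rep}
\Big\|W-\kappa\sum_\alpha\E[\cE_\alpha\mid W]\Big\|_*\le\kappa p^{-d/2}.
\end{equation}
Every $\kappa>\Lambda(W)$ is admissible, since the scalars $\eta$ can be shrunk.

In \eqref{eq_rep} we may condition on any random element $V$ that determines $W$
without changing $\Lambda(W)$. In one direction, draw the $\cE_\alpha$
conditionally independently of $V$ given $W$. In the other, condition on $W$ and
use Jensen's inequality. We record three rules.
\begin{enumerate}
\item[(a)] $\Lambda$ is a norm with
$c\|W\|_*\le\Lambda(W)\le p^{d/2}\|W\|_*$. It is invariant under permutations of
the modes, and $\Lambda(\E[W\mid U])\le\Lambda(W)$.
\item[(b)] If $Z\sim N(0,I_p)$ is independent of $W$, then
$\Lambda(Z\otimes W)\le\Lambda(W)$. If $A$ is regular, then
$\Lambda(A\otimes W)\le\Lambda(W)$, whatever its dependence on $W$.
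\item[(c)] If every value $t$ of a random tensor $T$ satisfies $\Lambda(t)\le K$
as a deterministic tensor, then $\Lambda(T\otimes W)\le CK\Lambda(W)$.
\end{enumerate}
For the triangle inequality in (a), choose between the two expansions with an
independent coin whose odds are the ratio of their coefficients. The upper bound
follows by taking $\eta=0$. The remaining claims in (a) follow from
\eqref{eq_rep} and Jensen's inequality. For (b), condition on $(Z,W)$ or $(A,W)$
and attach the new factor to each $\cE_\alpha$.

For (c), continuity of $\Lambda$ lets us assume that $T$ takes finitely many
values. Take an expansion $(\cE_\alpha)$ of $W$ with coefficient
$\kappa>\Lambda(W)$, conditioned on $(T,W)$. For each value $t$, take an expansion
$(\cE^t_\beta)$ of $t$ with coefficient $2K$, independent of everything else. The
Gaussian factors of $\cE^T_\beta$ are standard and independent of those of
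$\cE_\alpha$, and its matrices are regular. Hence $\cE_\beta^T\otimes\cE_\alpha$
is elementary. With $\widehat T$ and $\widehat W$ denoting the two approximations,
\[
2K\kappa\sum_{\alpha,\beta}\E[\cE^T_\beta\otimes\cE_\alpha\mid T,W]
=\widehat T\otimes\widehat W.
\]
The remainder $(T-\widehat T)\otimes W+\widehat T\otimes(W-\widehat W)$ has
$\|\cdot\|_*$-norm at most $CK\kappa p^{-d/2}$. This proves (c).

\medskip\noindent\textbf{Step 2: The induction.}
Let $\cS$ be the class of random vectors $X\in\R^p$ with $\|X\|\le\sqrt p$ and
$\E e^{\langle v,X\rangle}\le e^{\|v\|^2/2}$ for all $v$. It is closed under
conditional expectation. Its members are centered, have covariance at most $I_p$,
and satisfy $\E e^{\langle v,X\rangle^2/4}\le\sqrt2$ for unit $v$.

In this proof, $X_1,\ldots,X_r$ denote arbitrarily dependent members of $\cS$.
Define
\[
P_r(h)=\sup\Lambda(X_{[r]}),\qquad Q_r(h)=\sup\Lambda(\E X_{[r]}),
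\]
where the suprema are over families with $\sum_j\E\|X_j\|^2\le h$. Put
$P_r=P_r(rp)$, $Q_r=Q_r(rp)$ and $P_0=1$. Since $\|X_{[r]}\|_*\le\sqrt{h/p}$,
rule (a) gives
\begin{equation}\label{eq_base}
Q_r(h)\le P_r(h)\le1\qquad\text{for }h\le p^{1-d}.
\end{equation}
We may restrict the suprema to finitely supported families. Indeed, conditioning
on a fine finite partition preserves the constraints, and $\Lambda$ is
continuous.

\medskip\noindent\textbf{Step 3: Conditioning.}
Fix such a family. Let $\tau^2=8r$ and $Y_j=X_j+\tau Z_j$, with independent
standard Gaussian noise vectors $Z_j$, and write $Y=(Y_1,\ldots,Y_r)$. The mutual
information between $(X_1,\ldots,X_r)$ and $Y$ is at most $h/(2\tau^2)$.

By H\"older's inequality, $(X_1,\ldots,X_r)/\sqrt r$ satisfies the hypothesis of
Lemma~\ref{lem_cond}. The lemma gives a variable $U$ that determines $Y$, such
that $m_j=\E[X_j\mid U]$ and $\Delta_j=X_j-m_j$ satisfy
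\[
\sum_j\E\|m_j\|^2\le\frac{4rh}{2\tau^2}=\frac h4,\qquad
\frac{\Delta_j}{2\sqrt r}\in\cS\ \text{ conditionally on }U.
\]
Consequently, for $|I|\ge2$, every value of $T_I=\E[\Delta_I\mid U]$ has cost at
most $CQ_{|I|}$. For $J\subseteq[r]$ we have the two expansions
\begin{align}
\E[X_J\mid U]&=m_J+\sum_{I\subseteq J,\ |I|\ge2}T_I\otimes m_{J\setminus I},
\label{eq_condexp}\\
N_J:=Y_J-X_J&=\sum_{\varnothing\ne I\subseteq J}\tau^{|I|}Z_I\otimes X_{J\setminus I}.
\label{eq_noise}
\end{align}

\medskip\noindent\textbf{Step 4: The recursion for products.}
Since $Y_{[r]}$ is a function of $U$,
\[
X_{[r]}=\E[X_{[r]}\mid U]+\E[N_{[r]}\mid U]-N_{[r]}.
\]
Apply rule (c) to \eqref{eq_condexp} and rules (a) and (b) to \eqref{eq_noise}.
For $r\ge1$, we obtain
\begin{equation}\label{eq_recP}
P_r(h)\le P_r(h/4)+C\sum_{j=2}^rQ_jP_{r-j}+C\sum_{j=0}^{r-1}P_j.
\end{equation}

\medskip\noindent\textbf{Step 5: The recursion for means.}
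Inequality \eqref{eq_recP} involves $Q_r$, which we now bound through lower
orders. Let $r\ge2$, $J=\{2,\ldots,r\}$ and $\bar m_j=\E[X_j\mid Y]$. Then
$\bar m_1\in\cS$ and $\E\|\bar m_1\|^2\le\E\|m_1\|^2$. Because the noise vectors
are independent and centered,
\begin{equation}\label{eq_mean}
\E X_{[r]}=\E[X_1\otimes Y_J]=\E[\bar m_1\otimes Y_J]
=\E\big[\bar m_1\otimes\E[X_J\mid U]\big]+\E[\bar m_1\otimes N_J].
\end{equation}
By \eqref{eq_condexp} and rules (a) and (c), the first term on the right costs at
most $Q_r(h/4)+C\sum_{j=2}^{r-1}Q_jP_{r-j}$.

For the second term, fix $I$ in \eqref{eq_noise} and choose $i\in I$. Let
$\mathcal H$ be generated by $X_1,\ldots,X_r$ and the $Z_j$ with $j\ne1,i$. Put
$W=Z_{I\setminus\{i\}}\otimes X_{J\setminus I}$, which is
$\mathcal H$-measurable. Then
\begin{equation}\label{eq_A}
\E[\bar m_1\otimes Z_i\otimes W]=\E[A\otimes W],\qquad
A=\E[\bar m_1Z_i^\top\mid\mathcal H].
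\end{equation}
We claim that $A/2$ is regular. By Bayes' formula, the Jacobian of $\bar m_j$
with respect to $Y_l$ is $\tau^{-2}\operatorname{Cov}(X_j,X_l\mid Y)$. Gaussian
integration by parts in $Z_i$ and in $Z_1$ therefore gives
\[
A=\tau^{-1}\E\big[\operatorname{Cov}(X_1,X_i\mid Y)\mid\mathcal H\big]
=\E[Z_1\bar m_i^\top\mid\mathcal H].
\]
Given $\mathcal H$, the coordinates of $Z_1$ and $Z_i$ are orthonormal. Bessel's
inequality, applied to the two formulas for $A$, yields
\[
\|A\|_F^2\le\E[\|\bar m_1\|^2\mid\mathcal H],\quad
\|A^\top v\|^2\le\E[\langle v,\bar m_1\rangle^2\mid\mathcal H],\quad
\|Av\|^2\le\E[\langle v,\bar m_i\rangle^2\mid\mathcal H].
\]
The claim follows from Jensen's inequality, since $\bar m_1,\bar m_i\in\cS$. By
rules (a) and (b), the tensor in \eqref{eq_A} costs at most $2P_{|J\setminus I|}$.
Thus
\begin{equation}\label{eq_recQ}
Q_r(h)\le Q_r(h/4)+C\sum_{j=2}^{r-1}Q_jP_{r-j}+C\sum_{j=0}^{r-2}P_j.
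\end{equation}

\medskip\noindent\textbf{Step 6: Conclusion.}
Starting from $h=rp$, each recursion reaches the range \eqref{eq_base} after
$O(\log p)$ iterations. In the order $P_1,Q_2,P_2,\ldots,Q_d,P_d$, inequalities
\eqref{eq_recP} and \eqref{eq_recQ} therefore bound each quantity by a power of
$\log p$.

Now let $X\in\cF_p$ and $X'=X\mathbf1\{\|X\|\le C\sqrt p\}$. Take an independent
$\sigma\in\{\pm1\}^d$, uniform subject to $\prod_j\sigma_j=1$. Each $\sigma_jX'$
is symmetric and belongs to $\cF_p$, so a fixed multiple of it belongs to $\cS$.
Moreover,
\begin{equation}\label{eq_trunc}
X'^{\otimes d}=\bigotimes_{j=1}^d(\sigma_jX'),\qquad
\|X^{\otimes d}-X'^{\otimes d}\|_*\le Ce^{-p/4}.
\end{equation}
Hence $\Lambda(X^{\otimes d})\le C(P_d+1)<(\log p)^{C_d}$. With $r=d$ and
conditioning on $X$, inequality \eqref{eq_rep} is the assertion of the theorem.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor_size}]
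For the first bound, take expectations in Theorem~\ref{thm_wick} and use
\eqref{eq_two}.

For the second, let $\delta(h)$ be the supremum of $\|\E X_{[3]}\|_F$ over the
families in Step~2. Bessel's inequality gives
$\|\E[x\otimes W]\|_F^2\le\E\|W\|_F^2$ whenever $\E xx^\top\preceq I_p$. Its
conditional version gives
$\E\|T_{\{2,3\}}\|_F^2\le C\,\E\|\Delta_2\|^2\le Ch$. Step~5 also gives
$\E\|A\|_F^2\le h$. Applying Bessel's inequality to the terms
$\E[\bar m_1\otimes T_{\{2,3\}}]$ and $\E[A\otimes W]$ in \eqref{eq_mean}, we get
\[
\delta(h)\le\delta(h/4)+C\sqrt h.
\]
As $\delta(h)\le p\sqrt h\to0$ when $h\to0$, it follows that
$\delta(3p)\le C\sqrt p$. Equation~\eqref{eq_trunc} extends this to $\cF_p$.
\end{proof}

\subsection{Proof of Theorem \ref{thm_upper} and Corollary \ref{cor_rate}}
\label{app_upper}

We apply Theorem~\ref{thm_wick} to both the target and the observations. The
problem then reduces to bounding the correlation between elementary tensors whose
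numbers of pairs differ by at least two.

\paragraph{An oracle inequality}
Let $\cN$ be a compact convex set that is symmetric about zero. Let
$\widehat\cM$ and $\mathcal T$ be the projections onto $\cN$ of the sample moment
tensor $\overline\cM$ and of $\cM_d$, respectively. Take independent copies
$(X_i,(\cE_{\alpha,i})_\alpha)$ of the coupling in Theorem~\ref{thm_wick}, and
write $\overline\cM-\cM_d=\xi+\xi'$, where
\[
\xi=\frac\lambda n\sum_{|\alpha|<s}\sum_{i=1}^n
\big(\E[\cE_{\alpha,i}\mid X_i]-\E\cE_{\alpha,i}\big).
\]
The tensor $\xi'$ is a centered average of the other terms of the expansion, so
\eqref{eq_two} gives $\E\|\xi'\|_F^2\le Lp^{d-s}/n$. With
$x=\|\widehat\cM-\mathcal T\|_F$, the projection inequality yields
\[
x^2\le\langle\overline\cM-\mathcal T,\widehat\cM-\mathcal T\rangle
\le x\big(\dist(\cM_d,\cN)+\|\xi'\|_F\big)+2\sup_{S\in\cN}\langle\xi,S\rangle.
\]
Solve for $x$, then apply Jensen's inequality and symmetrization. With
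independent Rademacher signs $\eps_i$, we get
\begin{equation}\label{eq_oracle}
\E\|\widehat\cM-\cM_d\|_F^2\le C\dist(\cM_d,\cN)^2+\frac{Lp^{d-s}}n
+\frac Ln\sum_{|\alpha|<s}\E\sup_{S\in\cN}
\Big\langle\sum_i\eps_i\cE_{\alpha,i},S\Big\rangle.
\end{equation}

\paragraph{Two patterns}
Fix patterns $\alpha,\beta$ on $[d]$ with $\gamma:=|\beta|-|\alpha|\ge2$. Let
$\cE_1,\ldots,\cE_n$, with $n\le p^d$, be i.i.d.\ elementary tensors with pattern
$\alpha$ and factors $A_{i,e},Z_{i,j}$. Let $z=(z_j)_{j\in\beta^\circ}$ be
standard Gaussian and independent of them. For $B=(B_f)_{f\in\beta}$ with
$\|B_f\|_F\le\sqrt p$, define
\[
g_i(B)=\Big\langle\cE_i,\ \bigotimes_{f\in\beta}B_f\otimes z_{\beta^\circ}\Big\rangle,
\qquad g(B)=\sum_{i=1}^n\eps_ig_i(B).
\]
The variable $\Xi=p^{d/2}\prod_j(1+\|z_j\|)\sum_i\|\cE_i\|_F$ satisfies
$\E\Xi^2\le p^C$. It bounds $|g(B)|$, the Lipschitz constant of $g$ in each
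$B_f$, and $|\pE g|$ for every pseudo-expectation. By Cauchy--Schwarz, we can fix
$K=K(d)$ so that events of probability $p^{-K}$, and perturbations of $B$ of size
$p^{-K}$, change the expectations below by $O(1)$.

Put $t=C\log p$ with $C$ large. Let $\mathcal G_i$ be the event that all
$\|z_j\|\le t\sqrt p$ and that every factor of $\cE_i$ has Frobenius norm at most
$t\sqrt p$ after contraction with any subset of the $z_j$ on its modes. For
instance, this bounds $\|Z_{i,j}\|$, $|\langle Z_{i,j},z_j\rangle|$,
$\|A_{i,e}^\top z_j\|$ and $|z_j^\top A_{i,e}z_{j'}|$. Gaussian concentration,
conditional on $\cE_i$ for the terms that involve $z$, shows that all
$\mathcal G_i$ hold with probability at least $1-p^{-K}$.

\begin{lemma}\label{lem_width}
With the supremum taken over all means $S$ of elementary tensors with pattern
$\beta$,
\[
\E\sup_S\Big\langle\sum_i\eps_i\cE_i,S\Big\rangle
\le L\big(p^{d/2}\sqrt n+p^{d/2+1}\big).
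\]
\end{lemma}

\begin{proof}
\textbf{Step 1: Reduction to a net.}
Say that $B$ is \emph{$u$-good for $i$} if
\[
\max\{\|B_fZ_{i,j}\|,\|B_f^\top Z_{i,j}\|\}\le u\|Z_{i,j}\|
\qquad\text{for all }f\text{ and }j.
\]
Fix the $\cE_i$ and $\eps_i$, and consider any elementary tensor with pattern
$\beta$ and factors $(B,z)$. By regularity, $B$ fails to be $t$-good for some $i$
with probability at most $Cne^{-t^2}\le p^{-K}$. This holds uniformly over
elementary tensors, and $z$ always has the same law. The expectation in the lemma
is therefore at most
\[
\E\sup\{|g(B)|:\ B\text{ is $t$-good for every }i\}+O(1).
\]
Take a deterministic $p^{-K}$-net $\mathcal B$ of the product of Frobenius balls,
with $\log|\mathcal B|\le Cp^2\log p$. Rounding to the net turns $t$-good into
$2t$-good. It remains to bound
\begin{equation}\label{eq_net}
\E\max_{B\in\mathcal B}\Big|\sum_i\eps_i\tilde g_i(B)\Big|,\qquad
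\tilde g_i(B)=g_i(B)\,\mathbf1_{\mathcal G_i}\,
\mathbf1\{B\text{ is $2t$-good for }i\}.
\end{equation}

\medskip\noindent\textbf{Step 2: Tails for fixed $B$ and $z$.}
Draw the pairs of $\alpha$ and $\beta$ as edges on $[d]$. The components of this
multigraph are isolated vertices, alternating cycles (including double edges) and
alternating paths. Up to the scalar $\eta$, the number $g_i(B)$ is a product with
one factor for each component. When both indicators in \eqref{eq_net} equal one,
the factor of a component with $w$ vertices is bounded as follows.
\begin{itemize}
\item An isolated vertex gives $|\langle Z_{i,j},z_j\rangle|\le tp^{w/2}$.
\item A cycle gives the trace of a product of $w\ge2$ matrices of Frobenius norm
at most $\sqrt p$. This is at most $p^{w/2}$ in absolute value.
\item If a path has an end edge in $\alpha$, that end carries some $z_j$. The
product of $z_j$ with the adjacent matrix has norm at most $t\sqrt p$. There
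remain $w-2$ matrices and one vector, so the bound is $t^2p^{w/2}$.
\item If both end edges lie in $\beta$, the ends carry $Z_{i,j}$ and $Z_{i,j'}$.
Call such a path \emph{special}. The product of an end vector with the adjacent
matrix has norm at most $2t^2\sqrt p$. For $w\ge4$ there remain $w-3$ matrices,
so the bound is $4t^4p^{(w-1)/2}$. For $w=2$ the bound is $2t^3p^{w/2}$.
\end{itemize}
For a special path with $w=2$, we also use the independence of $Z_{i,j}$ and
$Z_{i,j'}$. It gives
\[
\big\|Z_{i,j}^\top B_fZ_{i,j'}\,
\mathbf1\{\|B_f^\top Z_{i,j}\|\le2t^2\sqrt p\}\big\|_{\Phi_2}
\le Ct^2p^{(w-1)/2}.
\]
Thus every factor is at most $Lp^{w/2}$, and the factor of every special path is
dominated by a variable with $\Phi_2$ norm at most $Lp^{(w-1)/2}$.

A special path has one more edge from $\beta$ than from $\alpha$, and no other
component has an excess of $\beta$-edges. Hence there are at least $\gamma\ge2$
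special paths. Use the $\Phi_2$ bound on two of them and the deterministic bound
on all other components. Since
$\|VV'\|_{\Phi_1}\le\|V\|_{\Phi_2}\|V'\|_{\Phi_2}$ for arbitrary $V,V'$, we get,
conditionally on $z$,
\[
\|\tilde g_i(B)\|_{\Phi_1}\le Lp^{d/2-1}.
\]
Given $z$, the variables $\eps_i\tilde g_i(B)$ are independent and centered. By
Lemma~\ref{lem_standard}(i), the expectation in \eqref{eq_net} is at most
$Lp^{d/2-1}(\sqrt{np^2}+p^2)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_upper}]
Taking expectations in Theorem~\ref{thm_wick} and using \eqref{eq_two} gives
\begin{equation}\label{eq_bias}
\Big\|\cM_d-\lambda\sum_{|\beta|>s}\E\cE_\beta\Big\|_F^2\le Lp^s.
\end{equation}
In particular, $\dist(\cM_d,\cN_s)^2\le Lp^s$. In the last term of
\eqref{eq_oracle} we have $|\alpha|<s<|\beta|$, so Lemma~\ref{lem_width} bounds it
by $L(p^{d/2}/\sqrt n+p^{d/2+1}/n)$. Finally, $p^{d/2}/\sqrt n$ is the geometric
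mean of $p^s$ and $p^{d-s}/n$, and $d/2+1\le d-s$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor_rate}]
The lower bound is Theorem~\ref{thm_lower}. For the upper bound on moments, let
$k_0\in\{2,3\}$ have the parity of $d$.

If $n<p^{k_0-1}$, then $\rho_d=p^{\lfloor d/2\rfloor}$, and the zero estimator
suffices by Corollary~\ref{cor_size}. If $n\ge p^{d-1}$, then $\rho_d\ge p^d/n$,
and the sample moment tensor has risk at most $\E\|X\|^{2d}/n\le Cp^d/n$. These
two cases cover $d=3$.

Otherwise $p^{k-1}\le n<p^{k+1}$ for some $k=d-2s$ with $1\le s\le d/2-1$. The
terms $k$ and $k+2$ of \eqref{eq_rate} then equal $p^{d-s}/n$ and $p^s$, so
Theorem~\ref{thm_upper} applies.

For cumulants, choose the case and $s$ according to $n$ in the same way, and
apply the resulting estimator to each term of \eqref{eq_polar}. Using
$\lfloor n/d\rfloor$ observations changes only the constants.
\end{proof}

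\subsection{Proof of Theorem \ref{thm_poly}}

We keep the notation of Appendix~\ref{app_upper} and replace
Lemma~\ref{lem_width} by a spectral bound. The idea is to flatten the noise so
that its Gaussian factors are divided evenly between rows and columns.

\begin{lemma}\label{lem_sos}
With the supremum taken over all pseudo-expectations,
\[
\E\sup_{\pE}\pE g\le L\big(np^d+p^{d+\gamma}\big)^{1/2}.
\]
\end{lemma}

\begin{proof}
Write $a=|\alpha|$ and $b=|\beta|$. At a cost of $O(1)$, replace $g_i$ by
$g_i\mathbf1_{\mathcal G_i}$. Then $g_i(B)=\langle T_i,\bigotimes_fB_f\rangle$,
where $T_i$ is $\mathbf1_{\mathcal G_i}\cE_i$ contracted with $z$. We will use
the inequality
\begin{equation}\label{eq_pcs}
|\pE[x^\top Ty]|\le\|T\|\big(\pE\|x\|^2\ \pE\|y\|^2\big)^{1/2},
\end{equation}
which holds for vectors $x,y$ of polynomials of degree at most $d$. If $x$ is a
tensor product of $j\le d$ of the variables $B_f$, then $\pE\|x\|^2=p^j$.

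For $F\subseteq\beta$, let $T_i^F$ be the flattening of $T_i$ whose rows are
indexed by the modes covered by $F$. Define the weight $w(F)$ as the number of
these modes that lie in $\alpha^\circ$. Each edge has weight $0$, $1$ or $2$, and
$w(\beta)\ge2b-2a=2\gamma$.

The tensor $T_i$ is a product of $d-a$ factors of norm at most $t\sqrt p$, so
$\|T_i\|_F^2\le Lp^{d-a}$. Also $T_i^F=\chi\otimes H$, where the column vector
$\chi$ is the tensor product of the $w(F)$ Gaussian factors on the row modes, and
$\|H\|_F^2\le Lp^{d-a-w(F)}$. The indicator and $\eta$ are included in $H$. Since
$\E\chi\chi^\top=I$,
\[
\E\big[T_i^F(T_i^F)^\top\mid z\big]\preceq Lp^{d-a-w(F)}I.
\]
Lemma~\ref{lem_standard}(ii), applied conditionally on $z$, gives
\begin{equation}\label{eq_var}
\E\Big\|\sum_iT_i^F(T_i^F)^\top\Big\|\le Lp^{d-a}\big(np^{-w(F)}+1\big).
\end{equation}

\medskip\noindent\textbf{Case 1: For some $F$, both $F$ and $\beta\setminus F$
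have weight at least $\gamma$.}
By \eqref{eq_pcs}, $\pE g\le p^{b/2}\|\sum_i\eps_iT_i^F\|$.
Lemma~\ref{lem_standard}(iii) and \eqref{eq_var} bound the expectation of the
right side by $L\{p^{d+\gamma}(np^{-\gamma}+1)\}^{1/2}$, as required.

\medskip\noindent\textbf{Case 2: There is no such $F$.}
Adding edges one at a time produces a set of weight $\gamma$ or $\gamma+1$, so we
must have $w(\beta)=2\gamma$. If some edge had weight one, every integer from $0$
to $2\gamma$ would be the weight of a subset. Hence exactly $\gamma$ edges have
weight two, the others have weight zero, and $\gamma$ is odd.

Choose an edge $f_0=\{j,j'\}$ of weight two. Split
$\beta'=\beta\setminus\{f_0\}$ into sets $F,F'$ of weight $\gamma-1$ each. Write
\[
T_i=\zeta_i\otimes S_i,\qquad \zeta_i=Z_{i,j}\otimes Z_{i,j'},\qquad
h_i(B)=\Big\langle S_i,\bigotimes_{f\in\beta'}B_f\Big\rangle.
\]
The tensor $S_i$ has $d-a-2$ factors. The proof of \eqref{eq_var} therefore
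gives, for $J\subseteq\beta'$,
\begin{equation}\label{eq_var2}
\E V_J\le Lp^{d-a-2}\big(np^{-w(J)}+1\big),\qquad
V_J:=\Big\|\sum_iS_i^J(S_i^J)^\top\Big\|.
\end{equation}
Outside an event of probability $p^{-K}$, we have $\|\zeta_i\|^2\le Lp^2$ and
$|\langle\zeta_i,\zeta_l\rangle|\le Lp$ for all $i\ne l$. We discard that event.
Since $g=\langle B_{f_0},\sum_i\eps_ih_i\zeta_i\rangle$, inequality
\eqref{eq_pcs} gives
\begin{align}
(\pE g)^2&\le p\,\pE\Big\|\sum_i\eps_ih_i\zeta_i\Big\|^2\notag\\
&\le Lp^{b+2}V_{\beta'}
+p^b\Big\|\sum_{i\ne l}\eps_i\eps_l\langle\zeta_i,\zeta_l\rangle\,
S_i^F\otimes S_l^F\Big\|.\label{eq_cs}
\end{align}
By \eqref{eq_var2}, the first term has expectation at most
$L(np^{d+2-\gamma}+p^{d+\gamma})$.

For the second term, Lemma~\ref{lem_standard}(iv) replaces $\eps_l$ by
independent signs $\eps_l'$. The sum becomes $\sum_i\eps_iS_i^F\otimes R_i$, where
$R_i=\sum_{l\ne i}\eps_l'\langle\zeta_i,\zeta_l\rangle S_l^F$. Apply
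Lemma~\ref{lem_standard}(iii) to this sum, and then to the block-diagonal matrix
with blocks $R_i$:
\[
\E_\eps\Big\|\sum_i\eps_iS_i^F\otimes R_i\Big\|
\le L(V_F+V_{F'})^{1/2}\max_i\|R_i\|,\qquad
\E_{\eps'}\max_i\|R_i\|\le Lp(V_F+V_{F'})^{1/2}.
\]
By \eqref{eq_var2}, the second term of \eqref{eq_cs} has expectation at most
\[
Lp^{b+1}\E(V_F+V_{F'})\le L(np^d+p^{d+\gamma-1}).
\]
The lemma follows from $\gamma\ge2$ and Jensen's inequality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_poly}]
The set $\mathcal P_\beta$ is compact and convex. It is symmetric about zero,
because one variable $B_f$ can be replaced by $-B_f$. It also contains
$\eta\bigotimes_fA_f$ whenever $|\eta|\le1$ and $\|A_f\|_F\le\sqrt p$. To see
this, absorb $\eta$ into one factor and take independent matrices on the spheres
$\|B_f\|_F^2=p$ with the prescribed means.

For the analysis, realize the $z^{(\ell)}$ as the Gaussian factors of $p^d$
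independent copies of the tensor $\cE_\beta$ in Theorem~\ref{thm_wick}. By
\eqref{eq_two}, the average of these copies has mean squared distance at most one
from $\E\cE_\beta$. The sum of the averages over $|\beta|>s$, multiplied by
$\lambda$, belongs to $\widetilde\cN_s$. With \eqref{eq_bias}, this gives
\[
\E\dist(\cM_d,\widetilde\cN_s)^2\le Lp^s.
\]

Apply \eqref{eq_oracle} conditionally on the $z^{(\ell)}$ and take expectations.
The supremum over $\widetilde\cN_s$ separates over $\beta$ and $\ell$. By
Lemma~\ref{lem_sos}, the last term of \eqref{eq_oracle} is at most
\[
L\Big(\frac{p^{d/2}}{\sqrt n}+\frac{p^{(d+\lfloor d/2\rfloor)/2}}n\Big)
\le L\Big(p^s+\frac{p^{d-s}}n\Big),
\]
where we used $\gamma\le\lfloor d/2\rfloor\le d-2s$. This proves
\eqref{eq_upper}.

Finally, the proof of Corollary~\ref{cor_rate} uses a projection only when
$p^{k-1}\le n<p^{k+1}$ with $k=d-2s\ge2$. If $n\ge p^{\lfloor d/2\rfloor}$, this
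forces $k\ge\lfloor d/2\rfloor$. If $d\le5$, the same inequality always holds. In
both cases $\widetilde\cM^{(s)}$ can replace $\widehat\cM^{(s)}$, and the
remaining steps run in polynomial time.
\end{proof}

\section{Lemmas}\label{app_lemmas}

Conditioning can destroy sub-Gaussianity. The first lemma restores it by
revealing more information, while keeping the conditional mean small.

\begin{lemma}\label{lem_cond}
Let $X$ be a finitely supported random vector with
$\E e^{\langle v,X\rangle}\le e^{\|v\|^2/2}$ for all $v$, and let $Y$ be a random
vector on the same space. On an extension of the space, there is a variable $U$
that determines $Y$, such that $m=\E[X\mid U]$ satisfies
\[
\E\|m\|^2\le4I(X;Y),\qquad
\E\big[e^{\langle v,X-m\rangle}\mid U\big]\le e^{\|v\|^2}\quad\text{for all }v.
\]
\end{lemma}

\begin{proof}
Let $\mu$ be the law of $X$. For a law $\nu$ on its support, write $m_\nu$ for
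the mean. By the Gibbs variational principle, for any $\kappa>0$,
\begin{equation}\label{eq_gibbs}
\int e^{\langle v,x-m_\nu\rangle}d\nu\le e^{\kappa\|v\|^2/2}\ \ \forall v
\iff
\|m_{\nu'}-m_\nu\|^2\le2\kappa\KL(\nu'\|\nu)\ \ \forall\nu'.
\end{equation}
Define the continuous function $\varphi(\nu)=\KL(\nu\|\mu)-\|m_\nu\|^2/4$.
Applying \eqref{eq_gibbs} to $\mu$ gives $\varphi(\nu)\ge\|m_\nu\|^2/4$.

Given $\nu$, choose a finite decomposition $\nu=\sum_iw_i\nu_i$ that minimizes
$\sum_iw_i\varphi(\nu_i)$. By Carath\'eodory's theorem and compactness, a
minimizer with a bounded number of terms exists and can be selected measurably in
$\nu$. Suppose $w_i>0$ and $\nu'\ll\nu_i$. For small $u>0$, the law $\nu_i$ is a
mixture of $\nu'$ and $\nu_i-u(\nu'-\nu_i)$. Minimality implies
\[
(1+u)\varphi(\nu_i)\le u\varphi(\nu')+\varphi\big(\nu_i-u(\nu'-\nu_i)\big).
\]
Differentiating at $u=0$, within the face spanned by the support of $\nu_i$,
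gives
\[
0\le\varphi(\nu')-\varphi(\nu_i)-D\varphi(\nu_i)(\nu'-\nu_i)
=\KL(\nu'\|\nu_i)-\tfrac14\|m_{\nu'}-m_{\nu_i}\|^2.
\]
Thus $\nu_i$ satisfies \eqref{eq_gibbs} with $\kappa=2$.

Apply this construction to the conditional law $\nu_Y$ of $X$ given $Y$. Given
$(X,Y)$, draw an index $i$ with probability $w_i\nu_i(X)/\nu_Y(X)$, and set
$U=(Y,i)$. The conditional law of $X$ given $U$ is $\nu_i$, which proves the
second assertion. The first follows from
\[
\tfrac14\E\|m\|^2\le\E\varphi(\nu_i)\le\E\varphi(\nu_Y)
\le\E\KL(\nu_Y\|\mu)=I(X;Y).\qedhere
\]
\end{proof}

The last lemma collects standard forms of Bernstein's inequality, the matrix
Chernoff and Khintchine inequalities, and decoupling.

\begin{lemma}[{\cite[Chapters 2 and 6]{Ver}; \cite[Chapters 4 and 5]{Tropp}}]
\label{lem_standard}
Let $\eps_i,\eps_i'$ be independent Rademacher signs, and suppose that all
matrices below have at most $D$ rows and at most $D$ columns.
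\begin{enumerate}
\item[(i)] If, for each $l\le N$, the variables $\xi_{1,l},\ldots,\xi_{n,l}$ are
independent and centered with $\Phi_1$ norm at most $K$, then
\[
\E\max_{l\le N}\Big|\sum_i\xi_{i,l}\Big|\le CK\big(\sqrt{n\log(2N)}+\log(2N)\big).
\]
\item[(ii)] For independent random matrices with $\|T_i\|\le K$,
\[
\E\Big\|\sum_iT_iT_i^\top\Big\|
\le C\Big\|\sum_i\E T_iT_i^\top\Big\|+CK^2\log(2D).
\]
\item[(iii)] For fixed matrices $T_i$,
\[
\E\Big\|\sum_i\eps_iT_i\Big\|\le C\sqrt{\log(2D)}
\Big(\Big\|\sum_iT_iT_i^\top\Big\|+\Big\|\sum_iT_i^\top T_i\Big\|\Big)^{1/2}.
\]
\item[(iv)] For fixed matrices $T_{il}$,
\[
\E\Big\|\sum_{i\ne l}\eps_i\eps_lT_{il}\Big\|
\le4\,\E\Big\|\sum_{i\ne l}\eps_i\eps_l'T_{il}\Big\|.
\]
\end{enumerate}
\end{lemma}

\end{document}
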